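# Insensitivity of Ideal CSMA Networks by Reading a Run Backwards

Claude

*Autonomous unpublished manuscript*

*Abstract*

**Liew, Kai, Leung and Wong found that the stationary state distribution of an ideal CSMA network depends on the countdown and transmission times only through the ratio of their means. This paper proves their theorem by one change of variables. A finite run of the network, read backwards, is another run made of the same countdowns and transmissions. The map between the two runs preserves volume, because both it and its inverse have integer coefficients. Stationarity of the product form follows, together with time reversibility. The proof covers any finite contention graph and any independent, positive countdown and transmission times with finite means. It uses no balance equation, no differentiation and no approximation of distributions. A separate argument shows that when the countdown times have densities, as in the original model, the stationary distribution is unique and gives the long-run fractions of time from every initial state.**

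*Keywords*: **CSMA; insensitivity; product form; time reversal; on-off process.**

## 1. INTRODUCTION

The subject of this paper is the main theorem of Liew, Kai, Leung and Wong [1] on ideal carrier-sense multiple-access (CSMA) networks. Each link of such a network alternates between counting down and transmitting, and its countdown is frozen whenever a neighbor transmits. With exponential durations, the set of transmitting links is a reversible Markov chain with a product-form distribution, a result that goes back to Boorstyn *et al.* [2]. Theorem 1 of [1] states that this distribution is **insensitive**: it survives when the exponential assumption is dropped. Theorem B1 of [1] adds the joint distribution of the remaining times.

Several proofs of insensitivity are available. Ref. [1] verifies a differential balance equation, a method used for queues by Burman [3]. It also offers an approximation by mixtures of gamma distributions. Van de Ven *et al.* [4] established insensitivity for CSMA with and without freezing. For processor-sharing networks, Zachary [5] gave a direct treatment of arbitrary distributions by comparing two semigroups over short intervals. Appendix A compares these methods with the present one.

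Our method treats a whole time interval at once. To see the idea, take two neighboring links that are both counting down, and suppose that they have already counted for times $a_1$ and $a_2$. After a further time $\tau_0$, link 1 begins to transmit. We stop watching $\tau_1$ later, when the timers show $b_1$ and $b_2$. We have seen parts of two countdowns and one transmission, whose full lengths are

$$a_1+\tau_0,\qquad a_2+\tau_0+b_2,\qquad \tau_1+b_1 .$$

Read backwards, this run shows link 1 finishing a transmission and releasing link 2. The reversed run obeys the protocol and uses **the same three lengths**, with $a$ and $b$ exchanged. Suppose the initial state is drawn so that the weight of a run depends only on the lengths it uses. Then the two ends of the interval are interchangeable, and so they have the same distribution.

The ingredients have a history. The symmetry of the operating rules under time reversal was observed in subsection 4.4 of [1]. The exchange of elapsed and remaining times is a classical tool in insensitivity proofs [6, 7]. Paths have been weighed against their reversals for semi-Markov processes with a single clock [8], and volume-preserving reversals underlie hybrid Monte Carlo [9]. What this paper contributes is the exact reversal of many interacting timers through one integer linear system, equation (4) below.

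The roadmap is as follows. Section 2 sets up the model. Section 3 contains the whole proof of insensitivity, and section 4 lists its implications. Appendix B proves uniqueness and the convergence of time averages when the countdown times have densities. These two points are taken for granted in [1], and section 3 does not depend on them.

## 2. IDEAL CSMA NETWORK AND ITS PRODUCT FORM

### 2.1 Network Model

Links $1,\dots,L$ are the vertices of a contention graph. Write $s_i=1$ if link $i$ is transmitting and $s_i=0$ if it is counting down. A state $s=s_1\dots s_L$ is **feasible** if no two neighbors both transmit.

Each link goes through alternating **periods** of countdown and transmission, all of independent lengths. The countdowns of link $i$ have distribution $F_{i0}$, and its transmissions have distribution $F_{i1}$. These are arbitrary distributions on $(0,\infty)$ with finite means $m_{i0}$ and $m_{i1}$. Put $c_i=m_{i0}/m_{i1}$ and $\bar F=1-F$.

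The timer $R_i$ holds what remains of the current period of link $i$. In state $s$ it decreases at speed

$$v_i(s)=\begin{cases}1&\text{if no neighbor of } i \text{ is transmitting,}\\ 0&\text{otherwise.}\end{cases}$$

When a running timer is at zero, the link **switches**: $s_i$ flips and the timer is loaded with the length of the next period. A **tie** occurs when two timers reach zero together. For definiteness, we then switch the links one at a time, always choosing the lowest-numbered link whose timer is at zero and running. Theorem 1 will show that ties have probability zero in equilibrium.

The period lengths of each link almost surely have an infinite sum, so a bounded interval contains finitely many switches. We write $S(t)$ for the state at time $t$ and $X(t)=(S(t),R(t))$, taken right-continuous. The process $X$ is Markov.

### 2.2 Product Form and Equilibrium Start

The distribution to be established is

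$$P_s=B\prod_{i:\,s_i=1}\frac1{c_i}\qquad (s\text{ feasible}),\tag{1}$$

where $B$ normalizes. When all $c_i$ equal $c$, this is formula (4) of [1]. Since $\int_0^\infty\bar F_{ik}(r)\,dr=m_{ik}$, it is the $s$-marginal of

$$\pi(s,dr)=K\prod_{i=1}^L\bar F_{is_i}(r_i)\,dr_i ,\qquad K=B\Big/\prod_i m_{i0}.\tag{2}$$

This is the distribution in Theorem B1 of [1].

We sample from $\pi$ in the manner familiar from renewal theory.

**Definition of Equilibrium Start:** Draw a feasible state $S(0)=s$, and for each link a full length $\ell_i$ and an **age** $a_i$ for its current period, from

$$K\prod_{i=1}^L F_{is_i}(d\ell_i)\,da_i\qquad\text{on }\{0<a_i<\ell_i\text{ for all } i\}.\tag{3}$$

Set $R_i(0)=\ell_i-a_i$.

Integrating out the lengths shows that $(S(0),a)$ has distribution $\pi$. So does $X(0)$, because (3) is unchanged by $a_i\mapsto\ell_i-a_i$.

## 3. INSENSITIVITY BY REVERSAL OF A RUN

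We need one fact about carrier sensing.

*Observation 1*: If two feasible states differ only at link $i$, then $v_i=1$ in both. Indeed, link $i$ transmits in one of them, so its neighbors are silent in both.

### 3.1 Equations of a Run

**Definition of Regular Run:** Fix $T>0$. The run on $[0,T]$ is regular if it has no tie and no switch at time $T$. Its **record** is $(w,\tau,a,b)$. Here the **itinerary** $w=(s^0,\dots,s^n)$ lists the states visited, $\tau=(\tau_0,\dots,\tau_n)$ lists the times spent in them, $a$ lists the initial ages, and $b=R(T)$.

Let $w$ be any sequence of feasible states in which consecutive states differ at exactly one link. It specifies $L+n$ periods. We identify a period $p$ of link $i$ with a maximal block of consecutive indices $k$ on which $s_i^k$ is constant, and we write $\ell_p$ for its length and $F_p$ for its distribution. Adding up the parts of each period that lie before, inside and after $[0,T]$ gives

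$$\ell_p=a_i\mathbf 1\{0\in p\}+\sum_{k\in p}v_i(s^k)\,\tau_k+b_i\mathbf 1\{n\in p\},\qquad \sum_{k=0}^n\tau_k=T.\tag{4}$$

**Lemma 1:** (i) For any real $(\ell,a)$, system (4) has exactly one solution $(\tau,b)$. Its entries are integer linear combinations of $T$ and the entries of $\ell$ and $a$.

(ii) Started in $s^0$, the lengths $\ell$ and ages $a$ produce a regular run with itinerary $w$ if and only if all entries of $a$, $\tau$ and $b$ are positive. The record is then $(w,\tau,a,b)$.

**Proof:** (i) For each $k<n$, exactly one period ends at index $k$. By Observation 1, its equation contains $\tau_k$ with coefficient 1. It contains no later $\tau$ and no $b$. These equations give $\tau_0,\dots,\tau_{n-1}$ in turn. The equation for $T$ gives $\tau_n$, and the remaining $L$ equations give $b$.

(ii) The record of a regular run is positive and satisfies (4). Conversely, suppose that $a$, $\tau$ and $b$ are positive. The equation of each period then ends with a positive term: either $b_i$ or, by Observation 1, the last $\tau_k$ of the period. In particular, each age is less than the length of its period. Let the timers run along $w$ for the times $\tau$. Each timer stays positive until the switch that $w$ prescribes for it and reaches zero exactly there, and all timers are positive at $T$. This is the run of the network, and it is regular. □

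### 3.2 A Run and Its Reverse Are Equally Likely

Let $w^*$ and $\tau^*$ denote $w$ and $\tau$ in reverse order.

**Lemma 2:** Under the equilibrium start, the distribution of the record, restricted to regular runs, is invariant under $(w,\tau,a,b)\mapsto(w^*,\tau^*,b,a)$.

**Proof:** The periods that begin after time 0 are drawn independently of (3). By Lemma 1(ii), the distribution of $(\ell,a)$ on the event that the run is regular with itinerary $w$ is therefore

$$K\prod_pF_p(d\ell_p)\,da\qquad\text{on }\{a,\tau,b>0\}.\tag{5}$$

The itinerary $w^*$ has the same periods as $w$, with the same distributions. Its system (4) is that of $w$, with $\tau$ reversed and with $a$ and $b$ exchanged.

Fix $\ell$. By Lemma 1(i), applied to both $w$ and $w^*$, the map $a\mapsto b$ is an affine bijection of $\mathbb R^L$ whose matrix and inverse matrix have integer entries. Their determinants are integers with product 1, hence $\pm1$. Thus $da=db$. The rest of (5) is symmetric, so reversal carries (5) for $w$ to (5) for $w^*$. Now sum over the countably many itineraries. □

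### 3.3 Stationarity

**Theorem 1:** For arbitrary countdown and transmission distributions on $(0,\infty)$ with finite means, $\pi$ is a stationary distribution of $X$. Under $\pi$, ties have probability zero and $\Pr[S(t)=s]=P_s$ for all $t\ge0$.

**Proof:** Use the equilibrium start. Reversal exchanges $X(T)=(s^n,b)$ with $(s^0,a)$. By Lemma 2, for every $T>0$ and every measurable set $C$,

$$\Pr[\text{regular},\ X(T)\in C]=\Pr[\text{regular},\ (S(0),a)\in C]\le\pi(C).\tag{6}$$

If the run is almost surely regular, then (6) is an equality and we are done.

Suppose that the run is not regular. Let $\theta\in(0,T]$ be the time of its first tie, or $\theta=T$ if it has no tie. Choose a rational $q\in(0,\theta)$ with no switch in $[q,\theta)$. The run on $[0,q]$ is regular, and at time $q$ either two timers are equal or some timer equals $T-q$. These conditions define a set of $\pi$-measure zero. By (6) with $q$ in place of $T$, the event has probability zero for each $q$, and there are only countably many $q$. □

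**Comment:** The distributions $F_p$ play no active part, because reversal never changes the length of a period. They enter only when the ages are integrated out of (3). A period of length $\ell$ offers an interval of ages of length $\ell$, which is why only the means remain.

## 4. IMPLICATIONS

The other structural properties described in [1] can now be read off.

*Time reversibility* – Almost every run is regular. Lemma 2 therefore says that, under $\pi$, the processes $S(t)$ and $S(T-t)$ on $[0,T]$ have the same finite-dimensional distributions.

*Residual times* – By (2), given $S(t)=s$ in equilibrium, the timers are independent. Timer $i$ has density $\bar F_{is_i}/m_{is_i}$, whether or not it is frozen.

*Markov random field* – By (1), given the states of all other links, link $i$ transmits with probability 0 if a neighbor does, and with probability $1/(1+c_i)$ otherwise.

*Back-of-the-envelope rule* – If all $c_i=c$ and $c\to0$, then (1) tends to the uniform distribution on the maximum independent sets of the graph.

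*Long-run throughput* – If the countdown times have densities, Appendix B shows that $P_s$ is almost surely the long-run fraction of time spent in $s$, from any initial state. Some hypothesis is needed for this. Two non-neighboring links whose periods all equal 1 keep their initial phase difference forever.

## 5. CONCLUSIONS

The insensitivity of an ideal CSMA network comes down to the symmetry of the linear system (4). Since the argument holds the period lengths fixed, it treats exponential, uniform and deterministic durations alike, and it allows each link its own distributions. Stationarity, the residual-time distributions and time reversibility all come from the same change of variables.

## APPENDIX A: PRIOR PROOFS IN COMPARISON WITH REVERSAL

We first consider the three arguments in [1]. The one in its section 4 assumes either invariance of the residual times or the Markov random field property, and so relies on one of the other two.

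Its appendix B derives a differential balance equation by Taylor expansion and checks that (2) solves it. The check is short. However, the derivation needs a differentiable state density and control of multiple switches in a short interval. One must also show that a solution of the equation is stationary, which is a task for the theory of generators (compare [3]).

Its appendix C solves a Markov chain of exponential stages and then passes to a limit. Justifying that limit calls for a continuity theorem such as Whitt's [10]. The same applies to any route through phase-type distributions; see [11] for a summary of the result of [4] in those terms. Ref. [4] also covers countdowns that are not frozen, a variant not treated here.

Zachary's proof [5], which develops an idea of Pechinkin, is the simplest earlier one we know that handles arbitrary distributions directly. It compares the network with an auxiliary system of independent renewal processes. The two semigroups are shown to agree, from the proposed equilibrium, up to an error $o(h)$ that is uniform over a class of test functions. This estimate is iterated over finer and finer partitions of time, and indicators are then approximated by test functions. As stated, it has every occupied class served at a positive rate, so frozen timers require an adaptation. On the other hand, it applies to networks that satisfy only partial balance, whereas our proof uses the reversibility of the CSMA rules.

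Section 3 needs no auxiliary process, error estimate or class of test functions. It does not use the exponential case, or even the stationarity of a single renewal process. Its only analytic tools are Fubini's theorem and the linear change-of-variables formula.

## APPENDIX B: UNIQUENESS AND LONG-RUN AVERAGES

Ref. [1] also interprets $P_s$ as a long-run fraction of time. This appendix justifies that interpretation. Besides section 3, it uses Birkhoff's ergodic theorem and the martingale convergence theorem.

**Theorem B1:** In the model of section 2, suppose that every countdown distribution $F_{i0}$ has a density. Then for every initial state and every bounded measurable $\varphi$,

$$\frac1t\int_0^t\varphi(X(u))\,du\ \longrightarrow\ \int\varphi\,d\pi\qquad\text{almost surely.}\tag{B1}$$

In particular, $\pi$ is the only stationary distribution, and the fraction of time spent in $s$ tends to $P_s$.

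**Proof:** We use induction on $L$. The induction hypothesis is needed only in step 1.

*Step 1: from any start, every link switches infinitely often.* This is clear for $L=1$. In general, a link that stops switching is in countdown from some integer time onward. From that time the other links evolve as the network with this link deleted. By induction, that network almost surely spends infinite time with all links silent. During this time the timer of the deleted link runs, so it reaches zero, a contradiction.

*Step 2: under $\pi$, the limit does not depend on the countdown timers.* Let $Y$ be the upper limit of the averages in (B1), and put $h(x)=E_x[Y]$. Use the equilibrium start. By Theorem 1 and Birkhoff's theorem, the averages converge almost surely and $E[Y]=\int\varphi\,d\pi$. By the Markov property and martingale convergence,

$$h(X(t))=E[\,Y\mid X(u),\,u\le t\,]\to Y\quad\text{in }L^1.$$

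But $E|h(X(t))-Y|$ does not depend on $t$, by stationarity. Hence, for each $t$,

$$h(X(t))=Y=h(X(0))\quad\text{almost surely.}\tag{B2}$$

Let $A_i(t)$ be the length of the current period of link $i$ minus $R_i(t)$, so that $A(0)=a$. Lemma 2 turns (B2) into

$$h(S(0),a)=h(S(t),A(t))\quad\text{almost surely.}\tag{B3}$$

Condition on $S(0)=s$. Take a link $i$ with $s_i=0$, and let $f$ be the density of $F_{i0}$. Redraw $a_i$ from its conditional distribution given $R_i(0)$, keeping the other ages, all timers and all later periods. This gives a second equilibrium start, with ages $a'$ and the same path $X$. The two age processes agree once link $i$ has switched. By step 1 and (B3) at integer times, $h(s,a)=h(s,a')$ almost surely.

The pair $(a_i,a_i')$ is independent of the other ages. Its density at $(x,y)$ is

$$\frac1{m_{i0}}\int_{\{r>0:\ \bar F_{i0}(r)>0\}}\frac{f(x+r)f(y+r)}{\bar F_{i0}(r)}\,dr\ \ge\ \frac1{m_{i0}}\int_0^\infty \hat f(x+r)\hat f(y+r)\,dr,$$

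where $\hat f=\min(f,1)$. The right side is continuous in $(x,y)$, because translation is continuous in $L^2$. It is positive at $(x,x)$ for every $x$ in the interval $I=\{x>0:\bar F_{i0}(x)>0\}$.

So, for almost every value of the other coordinates, $h(s,\cdot)$ is almost everywhere constant in coordinate $i$ near each point of $I$, and hence on all of $I$. Given $s$, the distribution $\pi$ is a product. Up to a $\pi$-null set, $h$ therefore depends only on $s$ and the transmission timers.

*Step 3: under $\pi$, the limit is constant.* Choose $\delta>0$ with $\bar F_{i0}(\delta)>0$ for all $i$, and put

$$N(s,r)=\sum_{i:\,s_i=1}\lceil r_i/\delta\rceil .$$

By step 2, $h$ is almost everywhere equal to a constant $h_0$ on $\{N=0\}$. Suppose that $h=h_0$ almost everywhere on $\{N<j\}$, where $j\ge1$.

Consider a start with $N=j$ and all countdown timers above $\delta$. Before any countdown ends, either a transmission ends or every transmission timer loses $\delta$. Hence $N(X(t))<j$ at some rational $t$. Since $X(t)$ has distribution $\pi$, (B2) gives $h=h_0$ for almost every such start. Neither $h$ nor $N$ depends on the countdown timers, so $h=h_0$ almost everywhere on $\{N=j\}$.

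By induction on $j$, we get $Y=h_0=E[Y]$ almost surely. Thus (B1) holds from every initial state outside a $\pi$-null set $D$.

*Step 4: arbitrary initial state.* Let $E_T$ be the event that every link has begun a new countdown in $(0,T]$. By step 1, $\Pr[E_T]\to1$ as $T\to\infty$. By the Markov property, it suffices to show that $\Pr[E_T,\ X(T)\in D]=0$.

Fix an itinerary compatible with $E_T$, listing tied switches in the order performed. Equations (4) still hold, with $\tau_k\ge0$, with $a=0$, and with the initial timers as the first lengths. Let $y_i$ be the length of the latest countdown of link $i$. Order the links by the order in which these countdowns end, putting the unfinished ones last. Solving (4) as in Lemma 1 gives

$$b_i=y_i+(\text{terms involving no }y_j\text{ with }j\text{ equal to or later than } i).$$

With the other lengths fixed, $y\mapsto b$ is thus an invertible affine map. The vector $y$ has a density and is independent of the other lengths. Summing over itineraries, we find that on $E_T$ the vector $R(T)$ falls in any given Lebesgue-null set with probability zero.

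Finally, on $E_T$ each timer is almost surely at most the upper endpoint of the support of its current period's distribution. Equality has probability zero by what was just shown. So the density in (2) is almost surely positive at $X(T)$. The part of $D$ on which that density is positive is Lebesgue-null, and (B1) follows.

Taking expectations in (B1) under any stationary distribution shows that it equals $\pi$. □
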